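# Sharp Passivity Thresholds for Integrating Optimization with Linear Thermal Dynamics of Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the interconnection of primal-dual optimization dynamics and a PI-controlled linear thermal network, proposed by Hatanaka et al. for building energy management. We first determine the worst-case shortage of passivity over all stable symmetric models with a given static gain $M$. It is an explicit number $\mu^*\le\|M\|^2/48$. We then add to the optimization dynamics a washout term of weight $\mu^*$, with cutoff below the slowest thermal mode. For constant disturbances and a small or zero reference feedforward gain, the room temperatures converge to the optimum for all feedback gains and all smooth convex energy costs and constraints with a Slater point. The structural assumption of the original theorem is not needed, and the weight cannot be lowered. The added term is unnecessary if the energy cost is $\mu^*$-strongly convex. For any smaller modulus, there is a cost for which no linear time-invariant controller works on all models with gain $M$. Finally, a two-room example shows that the original theorem fails as stated.

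## I. Introduction

The best operating point of a heating, ventilation, and air-conditioning (HVAC) system depends on heat gains that are rarely measured. One way to reach it without forecasts is to run an optimization algorithm as a dynamical system in feedback with the building. Buildings are slow, so it matters whether the algorithm must be slower still.

Hatanaka et al. [1] approach this question through passivity. They couple primal-dual dynamics to a building under proportional-integral (PI) control. Their Theorem 1 asserts convergence for all feedback gains under a structural assumption on the thermal network. The design is extended to several buildings in [2].

Related loops have since been studied as feedback optimization, where stability is usually obtained from a model-based test [3] or from time-scale separation [4]. Bianchi and Dörfler [5], [6] prove convergence at every gain, also for nonlinear plants, when the input cost has a large enough strong convexity modulus $\mu$. For the problem of [1], their explicit tests [5, Cor. 2], [6, Lemma 4] need at least $\mu>\|M\|^2$, where $M$ is the static gain. Enforcing this by regularization moves the optimum. Yousefi and Simpson-Porco [7] allow every gain for strongly convex costs by using an estimator built on a dynamic plant model.

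In this paper, we use the symmetry of the linearized thermal model to find exact thresholds. The positive results below assume constant disturbances, the convexity and Slater conditions of [1], and a small or zero reference feedforward gain.

1. One washout term removes the structural assumption of [1]. It permits all feedback gains, needs no strong convexity of the energy cost, and leaves the optimum unchanged. Its design uses only $M$ and a lower bound on the slowest decay rate (Theorem 1).
2. The unmodified scheme converges for all feedback gains if $\mu\ge\mu^*$, where $\mu^*\le\|M\|^2/48$. On these plants, this improves the tests of [5], [6] by a factor of at least 48. It also converges with $\mu=0$ if the proportional gain is below an explicit $k^*>8/\|M\|$ and the integral time exceeds the largest time constant (Theorem 1).
3. Over the symmetric models with gain $M$, neither $\mu^*$ nor $k^*$ can be improved (Theorem 2). Moreover, $\mu^*$ is the threshold for all finite-dimensional linear time-invariant controllers that know the building only through $M$ (Theorem 3).
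4. For strongly convex comfort functions with $L$-Lipschitz gradient, the best uniform threshold for this architecture is $L\|M\|^2/8$ (Theorem 4).

The paper proceeds as follows. Section II states the problem. Sections III and IV treat passivity of the optimization and physical dynamics, and Section V interconnects them. Section VI gives a counterexample to Theorem 1 of [1], which shows that its hypotheses or its controller have to be changed.

## II. Problem Settings

### A. Preliminary

Consider a system with input $u$, output $y$ and storage function $S\ge0$. It is *output feedback passive with index* $\mu\ge0$ if $\dot S\le y^\top u-\mu\|y\|^2$. It is *passivity-short with impact coefficient* $\mu$ if $\dot S\le y^\top u+\mu\|u\|^2$.

Solutions are absolutely continuous, and such inequalities are meant almost everywhere. The symbols $\succ$ and $\succeq$ compare symmetric matrices.

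### B. System Description

We use the linearized and scaled model of [1],

$$\dot x=-Ax+Bu+Bw_{\rm q}+w_{\rm a},\qquad x_1=B^\top x,\qquad B=[I_{n_1}\ \ 0]^\top. \tag{1}$$

The vector $x_1\in\mathbb R^{n_1}$ holds the measured room temperatures. The other states describe walls and further unmeasured zones. The ambient term $w_{\rm a}\equiv d_{\rm a}$ is constant. The unmeasured heat gain is $w_{\rm q}=d_{\rm q}+\tilde w_{\rm q}$ with $d_{\rm q}$ constant.

By a *building* we mean (1) with any $A=A^\top\succ0$, of any order. If $A$ also has nonpositive off-diagonal entries, it comes from an RC network. Indeed, with $C^{1/2}={\rm diag}(A^{-1}\mathbf 1)$, the matrix $C^{1/2}AC^{1/2}$ is a graph Laplacian plus a positive diagonal matrix.

Define

$$G(s):=B^\top(sI+A)^{-1}B,\qquad M:=G(0)\succ0 .$$

Let $a$ and $b=\|M\|$ be the smallest and largest eigenvalues of $M$, and let $\omega_A$ be the smallest eigenvalue of $A$.

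With $A_1:=B^\top AB$ and a feedforward gain $\kappa>0$, the theorem in [1] requires

$$MA_1+A_1M-2\kappa M\succ0. \tag{2}$$

Our convergence results do not use (2), while our counterexamples satisfy it.

### C. Optimization Problem

The desired steady state solves

$$\min_{z}\ \tfrac12\|M(z+d_{\rm q})+B^\top A^{-1}d_{\rm a}-h\|^2+f(z)\quad\text{subject to } g(z)\le0. \tag{3}$$

Here $h$ is the preferred temperature, $f$ is the energy cost and $g:\mathbb R^{n_1}\to\mathbb R^c$. The factor $\frac12$ matches the optimality conditions and dynamics used in [1]. We keep the assumption made there on the data.

**Assumption 1.** The function $f$ and all components of $g$ are convex with locally Lipschitz gradients, and $g(z)<0$ for some $z$.

Throughout, $\mu\ge0$ is a number such that $f-\frac\mu2\|\cdot\|^2$ is convex. The choice $\mu=0$ is always allowed.

Problem (3) has a unique solution $z^*$. Put $x^*:=A^{-1}(Bz^*+Bd_{\rm q}+d_{\rm a})$. There is a multiplier $\lambda^*\ge0$ with

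$$M(x_1^*-h)+\nabla f(z^*)+\nabla g(z^*)\lambda^*=0,\qquad g(z^*)\le0,\qquad \lambda^{*\top}g(z^*)=0. \tag{4}$$

The goal is $x_1\to x_1^*$ without measuring $w_{\rm q}$.

## III. Optimization Dynamics

### A. Optimization Dynamics

Let $\hat d_{\rm q}$ be an estimate of $d_{\rm q}$, specified in Section IV. For $\alpha,\omega>0$ and $\rho\ge0$, consider

$$
\begin{aligned}
\dot z&=-\alpha\{M(r-h)+\nabla f(z)+\nabla g(z)\lambda+\rho v\},\\
\dot\lambda&=[g(z)]^+_\lambda,\qquad \lambda(0)\ge0,\\
\dot\eta&=\omega v,\qquad v:=z-\eta,\\
r&=M(z+\hat d_{\rm q})+B^\top A^{-1}d_{\rm a}.
\end{aligned}\tag{5}
$$

The $l$-th entry of $[g]^+_\lambda$ is zero if $\lambda_l=0$ and $g_l<0$, and is $g_l$ otherwise.

For $\rho=0$, the state $\eta$ can be dropped and (5) is the dynamics of [1]. The washout term $\rho v$ vanishes at equilibrium, so it does not move the optimum. Such auxiliary states are a known way to damp saddle flows [8], [9], and related compensators are studied through passivity in [10]. Here they offset a shortage of passivity of the plant.

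### B. Passivity Analysis for Optimization Dynamics

A tilde denotes deviation from the equilibrium value, with $\eta^*=z^*$ and $r^*=x_1^*$. Define $y:=M\tilde r+\rho v$. The following property is standard; compare [1], [11].

**Lemma 1.** Under Assumption 1, the $(z,\lambda)$ dynamics is output feedback passive from $-y$ to $\tilde z$ with index $\mu$. Namely, $S_{\rm o}:=\frac1{2\alpha}\|\tilde z\|^2+\frac12\|\tilde\lambda\|^2$ satisfies

$$\dot S_{\rm o}\le-\tilde z^\top y-\mu\|\tilde z\|^2. \tag{6}$$

*Proof.* Given in Appendix I. ∎

## IV. Physical Dynamics

### A. Controller Design

We keep the local controller and the disturbance estimate of [1]. With $e:=r-x_1$ and $F:=-M^{-1}B^\top A^{-1}$, they are

$$
\begin{aligned}
\dot\xi&=k_{\rm I}e,\qquad u=k_{\rm P}e+\xi+\kappa r+Fd_{\rm a},\\
M\hat d_{\rm q}&=(I-\kappa M)r-M\{(k_{\rm P}+\kappa)e+\xi\},
\end{aligned}\tag{7}
$$

where $k_{\rm P},k_{\rm I}>0$. We allow $\kappa\ge0$. The last lines of (5) and (7) are the interconnection written $v_{\rm p}=y_{\rm o}$, $v_{\rm o}=-y_{\rm p}$ in [1].

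Eliminating $\hat d_{\rm q}$ resolves the algebraic loop:

$$u=z-\kappa e,\qquad ke=z-\xi-\kappa x_1-Fd_{\rm a},\qquad k:=k_{\rm P}+2\kappa. \tag{8}$$

The constant $Fd_{\rm a}$ can be absorbed into $\xi$, so $M$ is the only plant matrix needed for implementation. With $\xi^*:=z^*-\kappa x_1^*-Fd_{\rm a}$ and $\delta:=\tilde w_{\rm q}-\kappa e$, we obtain

$$\dot{\tilde x}=-A\tilde x+B(\tilde z+\delta),\qquad \dot{\tilde\eta}=\omega v,\qquad v=\tilde z-\tilde\eta, \tag{9}$$

$$\dot{\tilde\xi}=k_{\rm I}e,\qquad ke=\tilde z-\tilde\xi-\kappa\tilde x_1,\qquad \tilde r=\tilde x_1+e. \tag{10}$$

### B. Passivity Analysis for Physical Dynamics

Unlike [1], we take $\tilde z$ as the input of the physical side. The transfer matrix $G$ is a relaxation system [12] and is passive. The loop, however, contains $MG$, which need not be passive when $M$ and $G(s)$ do not commute.

The shortage is measured by

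$$\mu^*:=\max_{m\in{\rm spec}(M)}\frac{mb\,(\sqrt b-\sqrt m)^2}{4\,(m-\sqrt{mb}+b)},\qquad k^*:=\frac{8(a+b)}{(b-a)^2}, \tag{11}$$

with $k^*=\infty$ if $a=b$. Note that $k^*>8/b$. For $\theta>0$, let

$$\Sigma_\theta:=\frac{M(M-\theta I)^2}{4\theta}.$$

**Lemma 2.**

(i) $\mu^*\le b^2/48$, with equality if and only if $b/4\in{\rm spec}(M)$.

(ii) $\Sigma_\theta\preceq\mu^*I$ for some $\theta\in[3b/4,b]$.

(iii) $\Sigma_\theta\preceq M/k^*$ for $\theta=(a+b)/2$.

*Proof.* The eigenvalues of $\Sigma_\theta$ are $\sigma_m(\theta):=m(m-\theta)^2/(4\theta)$ for $m\in{\rm spec}(M)$. Each $\sigma_m$ strictly decreases on $(0,m]$ and increases on $[m,\infty)$. Put

$$\theta_m:=m-\sqrt{mb}+b=\tfrac34b+\big(\sqrt m-\tfrac12\sqrt b\big)^2 .$$

Then $\theta_m-m=\sqrt b(\sqrt b-\sqrt m)$ and $b-\theta_m=\sqrt m(\sqrt b-\sqrt m)$. Hence $\theta_m\in[m,b]$, and both $\sigma_m(\theta_m)$ and $\sigma_b(\theta_m)$ equal the quantity maximized in (11).

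Take $\theta:=\min_m\theta_m$. Then $\mu^*=\sigma_b(\theta)\le\sigma_b(3b/4)=b^2/48$, which gives (i). If $m\le\theta$, then $\sigma_m(\theta)\le\sigma_m(\theta_m)\le\mu^*$. If $m>\theta$, then $\sigma_m(\theta)\le\sigma_b(\theta)=\mu^*$. This gives (ii). Item (iii) follows from $|m-\frac{a+b}2|\le\frac{b-a}2$. ∎

The next lemma is the key step. It shows that damping applied to $v$, which disappears at steady state, can replace curvature of $f$ one for one.

**Lemma 3.** Let $0<\omega<\omega_A$, $\mu\ge0$ and $W\succeq0$. Suppose that $\Delta:=\mu I+W-\Sigma_\theta\succeq0$ for some $\theta\in[b/2,b]$. Then there is a positive definite quadratic form $S_{\rm b}(\tilde x,\tilde\eta)$ such that, along (9) with arbitrary inputs $\tilde z$ and $\delta$,

$$\dot S_{\rm b}\le\tilde z^\top(M\tilde x_1+\mu\tilde z+Wv)-v^\top\Delta v-c_1(\|\tilde x\|^2+\|\tilde\eta\|^2)+c_2\|\delta\|^2. \tag{12}$$

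The constants $c_1,c_2>0$ depend only on $A$ and $\omega$.

*Proof.* Given in Appendix II. ∎

We now include the PI controller. Set $\kappa_0:=a/\{2c_2+b^2/(2c_1)\}$.

**Lemma 4.** Let $\mu+\rho\ge\mu^*$, $0<\omega<\omega_A$ and $0\le\kappa\le\kappa_0$. Then there is a positive definite quadratic form $S_{\rm p}(\tilde x,\tilde\eta,\tilde\xi)$ such that, along (9) and (10),

$$\dot S_{\rm p}\le\tilde z^\top y+\mu\|\tilde z\|^2-\tfrac{c_1}2(\|\tilde x\|^2+\|\tilde\eta\|^2)-\tfrac{ka}2\|e\|^2+2c_2\|\tilde w_{\rm q}\|^2. \tag{13}$$

In particular, for $\tilde w_{\rm q}\equiv0$ the system is passivity-short from $\tilde z$ to $y$ with impact coefficient $\mu$.

*Proof.* By Lemma 2(ii), Lemma 3 applies with $W=\rho I$. Let $S_{\rm p}:=S_{\rm b}+\frac1{2k_{\rm I}}\tilde\xi^\top M\tilde\xi$. By (10), the derivative of the second term is

$$\tilde z^\top Me-\kappa\tilde x_1^\top Me-ke^\top Me\ \le\ \tilde z^\top Me+\tfrac{c_1}2\|\tilde x\|^2+\Big(\tfrac{\kappa^2b^2}{2c_1}-ka\Big)\|e\|^2 .$$

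Add (12) and use $\|\delta\|^2\le2\kappa^2\|e\|^2+2\|\tilde w_{\rm q}\|^2$. Inequality (13) follows because $\kappa^2\{2c_2+b^2/(2c_1)\}\le\kappa a\le ka/2$. ∎

## V. Interconnection of Optimization and Physical Dynamics

### A. Convergence

The closed loop consists of (1), (5) and (7). Our main result is the following.

**Theorem 1.** Consider any building, let Assumption 1 hold, and let $w_{\rm q}\equiv d_{\rm q}$. Suppose that one of the following holds.

**(i)** $\mu+\rho\ge\mu^*$, $0<\omega<\omega_A$ and $0\le\kappa\le\kappa_0$. The gains $\alpha,k_{\rm P},k_{\rm I}>0$ are arbitrary.

**(ii)** $\rho=0$, $k_{\rm P}<k^*$, $k_{\rm I}<k_{\rm P}\omega_A$ and $0\le\kappa\le\kappa_1$, where $\kappa_1>0$ is a constant depending only on $A,k_{\rm P},k_{\rm I}$. The gain $\alpha>0$ is arbitrary.

Then the optimal equilibrium is Lyapunov stable. Every solution with $\lambda(0)\ge0$ exists for all $t\ge0$, is bounded, and satisfies

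$$x\to x^*,\qquad u\to z^*,\qquad \hat d_{\rm q}\to d_{\rm q}.$$

*Proof.* By (8), the closed loop is a locally Lipschitz vector field projected onto $\{\lambda\ge0\}$. It therefore has unique solutions, which continue as long as they stay bounded; see [11].

(i) Let $S:=S_{\rm o}+S_{\rm p}$. Adding (6) and (13) gives

$$\dot S\le-\tfrac{c_1}2(\|\tilde x\|^2+\|\tilde\eta\|^2)-\tfrac{ka}2\|e\|^2+2c_2\|\tilde w_{\rm q}\|^2. \tag{14}$$

Here $\tilde w_{\rm q}=0$, and $S$ is a positive definite quadratic form in all the states. This gives stability, boundedness and global existence.

The states then have bounded derivatives, and $\tilde x,\tilde\eta,e\in\mathcal L_2$ by (14). Barbalat's lemma yields $\tilde x,\tilde\eta,e\to0$. Since $\eta$ converges and $\dot\eta=\omega v$ is Lipschitz in time, the same lemma yields $v\to0$, and so $z\to z^*$. Now (8) gives $u\to z^*$ and $\xi\to\xi^*$. The last line of (5) gives $\hat d_{\rm q}\to d_{\rm q}$.

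(ii) Drop $\eta$ and take $\mu=0$. First let $\kappa=0$, and put $W:=M/k_{\rm P}$. Then (10) reads

$$\dot{\tilde\xi}=\frac{k_{\rm I}}{k_{\rm P}}(\tilde z-\tilde\xi),\qquad y=M\tilde x_1+W(\tilde z-\tilde\xi).$$

Thus $\xi$ plays the role of $\eta$, with cutoff $k_{\rm I}/k_{\rm P}<\omega_A$. By Lemma 2(iii), Lemma 3 applies with $\Delta\succeq(1/k_{\rm P}-1/k^*)M\succ0$. Put $S:=S_{\rm o}+S_{\rm b}(\tilde x,\tilde\xi)$ and $X:=(\tilde x,\tilde\xi,\tilde z)$. Then (6) and (12) give, for some $c_3>0$,

$$\dot S\le-c_3\|X\|^2+c_2\|\tilde w_{\rm q}\|^2. \tag{15}$$

Now let $0<\kappa\le1$ and keep the same $S$. By (8) and (10), both $e-(\tilde z-\tilde\xi)/k_{\rm P}$ and $u-z$ are linear functions of $X$ with norm $O(\kappa)$. They enter the estimate only through $\tilde z^\top y$ in (6) and through the gradient of $S_{\rm b}$. The right side of (15) therefore grows by at most $c_4\kappa\|X\|^2$. The constants $c_3,c_4>0$ depend only on $A,k_{\rm P},k_{\rm I}$.

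With $\kappa_1:=\min\{1,c_3/(2c_4)\}$, inequality (15) holds with $c_3/2$ in place of $c_3$. The conclusions follow as in (i). ∎

In particular, $\rho=\|M\|^2/48$ works for every convex $f$. If $\mu\ge\mu^*$, one may take $\rho=\kappa=0$, and then a single controller serves all buildings with gain $M$.

Integrating (14) or (15) covers varying heat gains.

**Corollary 1.** Under Assumption 1 and condition (i) or (ii), the closed loop has a finite $\mathcal L_2$ gain from $\tilde w_{\rm q}$ to $\tilde x$. In case (i) the gain is at most $2\sqrt{c_2/c_1}$, independently of $f,g,\alpha,k_{\rm P},k_{\rm I}$.

### B. Sharpness of the Thresholds

In this subsection $f(z)=\frac12z^\top Rz$ with $R\succeq0$, $g\equiv-1$, $\lambda\equiv0$ and $\tilde w_{\rm q}\equiv0$. The closed loop is then linear. Define

$$
\begin{aligned}
E(s)&:=\frac{s\,(I-\kappa G(s))}{(k_{\rm P}+\kappa)s+k_{\rm I}},\\
\Phi(s)&:=\Big\{R+\Big(\frac s\alpha+\frac{\rho s}{s+\omega}\Big)I\Big\}(I+\kappa E(s))+M\{G(s)+E(s)\}.
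\end{aligned}\tag{16}
$$

**Lemma 5.** If $\det\Phi(s_0)<0$ for some $s_0>0$, then the closed loop *diverges*, in the sense that $\|x_1\|$ grows exponentially along some solution.

*Proof.* Since $\Phi(0)=R+M^2\succ0$, there are $s\in(0,s_0)$ and a real $\bar u\ne0$ with $\Phi(s)\bar u=0$. Put $\tilde u:=\bar u\exp(st)$ and

$$\tilde x=(sI+A)^{-1}B\tilde u,\quad e=E(s)\tilde u,\quad\tilde\xi=\frac{k_{\rm I}}se,\quad\tilde z=\tilde u+\kappa e,\quad\tilde\eta=\frac{\omega\tilde z}{s+\omega}.$$

These signals satisfy (9) and (10), and $\Phi(s)\bar u=0$ is the first equation of (5). Finally, $\tilde x_1=G(s)\tilde u$ with $G(s)\succ0$. ∎

The worst buildings have heat capacity that is very unevenly distributed. The next lemma constructs them.

**Lemma 6.** Let $M\succ0$ and $\mathcal Y:=\{Y=Y^\top:0\prec Y\prec M\}$.

(i) If $a<b$, there are unit vectors $p_1,p_2$ with

$$\inf_{Y\in\mathcal Y}p_1^\top MYp_1\le-\mu^*,\qquad \inf_{Y\in\mathcal Y}p_2^\top MYp_2\le-p_2^\top Mp_2/k^*.$$

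(ii) For each $Y\in\mathcal Y$ there are buildings $A_\varepsilon$, $\varepsilon>0$, that have static gain $M$ and satisfy (2) for all $\kappa\in[0,1]$. As $\varepsilon\to0$, their transfer matrices satisfy $G_\varepsilon(\varepsilon s)\to G_0(s)$ locally uniformly in ${\rm Re}\,s\ge0$. The limit $G_0$ is real rational, with $G_0(0)=M$ and $G_0(1)=Y$.

*Proof.* Given in Appendix III. ∎

If $MG$ is passivity-short with impact coefficient $\mu$, then $p^\top(\mu I+MG(s))p\ge0$ for all real $s>0$ and all $p$. Lemmas 2, 3 and 6 thus identify $\mu^*$ as the exact worst-case shortage. Below the thresholds, convergence itself is lost.

**Theorem 2.** Let $M\succ0$ be given.

**(i)** If $\mu,\rho\ge0$ and $\mu+\rho<\mu^*$, there are a building with gain $M$, a matrix $R\succeq\mu I$ and $\gamma>0$ such that the closed loop diverges for all $\alpha,k_{\rm P}\ge\gamma$, all $k_{\rm I},\omega>0$ and all $\kappa\in[0,1]$.

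**(ii)** If $\rho=0$ and $k_{\rm P}>k^*$, there are a building with gain $M$, a matrix $R\succeq0$ and $\gamma\ge1$ such that the closed loop diverges for all $\alpha\ge\gamma$, all $k_{\rm I}>0$ and all $\kappa\in[0,1/\gamma]$.

In both cases the building satisfies (2).

*Proof.* Each hypothesis forces $a<b$. For a unit vector $p$, expansion in an orthonormal basis containing $p$ gives

$$\det\{\beta(I-pp^\top)+Z\}=\beta^{n_1-1}\{p^\top Zp+O(1/\beta)\}\qquad(\beta\to\infty), \tag{17}$$

uniformly for $Z$ in a bounded set.

(i) By Lemma 6, we can fix $p$, $Y$ and then $\varepsilon$ so that $\mu+\rho+p^\top MG_\varepsilon(\varepsilon)p<0$. Let $R:=\mu I+\beta(I-pp^\top)$. By (17), we can fix $\beta$ so that every matrix in the compact family

$$\{R+\nu I+MG_\varepsilon(\varepsilon):0\le\nu\le\rho\}$$

has negative determinant. Since $\|E(\varepsilon)\|\le(1+b)/k_{\rm P}$, the distance from $\Phi(\varepsilon)$ to this family is $O(1/\alpha+1/k_{\rm P})$, uniformly in $k_{\rm I}$, $\omega$ and $\kappa\in[0,1]$. Lemma 5 applies once $\gamma$ is large.

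(ii) Fix $p,Y,\varepsilon$ so that $p^\top Mp/k_{\rm P}+p^\top MG_\varepsilon(\varepsilon)p<0$, and let $R:=\beta(I-pp^\top)$. For a large fixed $\beta$, all matrices $R+\nu M+MG_\varepsilon(\varepsilon)$ with $0\le\nu\le1/k_{\rm P}$ have negative determinant. The distance from $\Phi(\varepsilon)$ to this family is $O(1/\alpha+\kappa)$, uniformly in $k_{\rm I}$. Lemma 5 applies again. ∎

The threshold $\mu^*$ is not peculiar to this architecture. Let $h=0$ and $d_{\rm a}=0$, and consider any finite-dimensional controller

$$\dot x_{\rm c}=A_{\rm c}x_{\rm c}+B_{\rm c}x_1,\qquad u=C_{\rm c}x_{\rm c}+D_{\rm c}x_1. \tag{18}$$

We say that it *optimizes* a building if the closed loop is asymptotically stable and $x_1\to x_1^*$ for every constant $d_{\rm q}$.

**Theorem 3.** For $M\succ0$ and $\mu\ge0$, the following are equivalent.

**(a)** $\mu\ge\mu^*$.

**(b)** For every $R\succeq\mu I$, some controller (18) optimizes all buildings with static gain $M$.

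The equivalence still holds if (b) is restricted to buildings satisfying (2) with $\kappa=1$.

*Proof.* If (a) holds, take $\rho=\kappa=0$ in (5) and (8). This is a controller (18) with state $(z,\xi)$, and Theorem 1(i) gives (b).

Now let $\mu<\mu^*$. By Lemma 6(i) and (17), there are $Y\in\mathcal Y$ and $R\succeq\mu I$ with $\det(R+MY)<0$. Take $A_\varepsilon$ and $G_0$ from Lemma 6(ii). Since $\det(R+M^2)>0$, there are $s_0\in(0,1)$ and a real $\bar u\ne0$ with

$$R\bar u+M\bar x_1=0,\qquad \bar x_1:=G_0(s_0)\bar u.$$

By (4), the pair $(\bar u,\bar x_1)$ is optimal for $d_{\rm q}=M^{-1}\bar x_1-\bar u$.

Suppose that (18) optimizes at least one building with gain $M$. Define

$$\Theta(s,Z):=\det\begin{bmatrix}sI-A_{\rm c}&-B_{\rm c}Z\\-C_{\rm c}&I-D_{\rm c}Z\end{bmatrix}.$$

For any building, the closed-loop characteristic polynomial is $\det(sI+A)\,\Theta(s,G(s))$. Stability therefore gives $\Theta(0,M)\ne0$.

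For the above $d_{\rm q}$, the closed-loop equilibrium has $x_1=\bar x_1$, hence $u=\bar u$, and some controller state $\bar x_{\rm c}$. The vector $(\bar x_{\rm c},\bar u)\neq0$ lies in the kernel of the matrix defining $\Theta(0,G_0(s_0))$. So the rational function $s\mapsto\Theta(0,G_0(s))$ vanishes at $s_0$ but not at $0$.

This function is the locally uniform limit of $\Theta(\varepsilon s,G_\varepsilon(\varepsilon s))$. By Hurwitz's theorem, the latter has a zero with positive real part for all small $\varepsilon$. Hence (18) destabilizes $A_\varepsilon$, and (b) fails. ∎

### C. General Comfort Functions

Replace the quadratic term of (3) by $\ell$, evaluated at the steady-state room temperature. In (5), replace $M(r-h)$ by $M\{\nabla\ell(x_1)+r-x_1\}$. Nothing changes when $\ell=\frac12\|\cdot-h\|^2$.

**Theorem 4.** Let $\ell$ be strongly convex with an $L$-Lipschitz gradient. Then Theorem 1(i) holds with $\mu^*$ replaced by $Lb^2/8$ and with $\kappa_0>0$ depending also on $\ell$. The constant $1/8$ cannot be lowered, even for two rooms and quadratic $\ell$.

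*Proof.* Given in Appendix IV. ∎

We close this section with remarks on scope.

The usual feedback optimization loop has $u=z$ and $r=x_1$, with no PI layer. Lemmas 1–3 prove Theorem 1(i) for it directly, and Theorem 2(i) holds with $E=0$. The comparison with [5], [6] therefore does not rest on the PI layer.

Theorem 3 shows that, for $\mu<\mu^*$, a linear time-invariant design needs some information beyond $M$. Theorem 1 uses one number, a lower bound on $\omega_A$, when $\kappa=0$. We do not claim that the range $\omega<\omega_A$ is the largest possible, and Theorem 3 does not cover adaptive controllers.

The thresholds are worst-case values over symmetric models. Appendix III shows that the counterexamples become RC networks after an orthogonal change of the room coordinates. Hence no better thresholds in terms of ${\rm spec}(M)$ hold for RC networks. A particular network may of course tolerate more.

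## VI. Numerical Example

The following example can be checked by hand. Take an RC network with two rooms, one heavy wall and one light wall:

$$A=\begin{bmatrix}18&-1&-0.04&0\\-1&17&0&-16\\-0.04&0&10^{-4}&0\\0&-16&0&16\end{bmatrix},\qquad M=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$

The Schur complement of the wall block is $M^{-1}=A_1-16I$. Thus $A\succ0$, and the matrix in (2) equals $2I+2(16-\kappa)M$.

Choose $f(z)=\frac12(z_1+3z_2)^2$, $g\equiv-1$, $\rho=0$, $\alpha=k_{\rm P}=k_{\rm I}=1$ and any $\kappa\in(0,0.1]$. All hypotheses of Theorem 1 in [1] hold. We have

$$G(s)^{-1}=sI+M^{-1}+16\,{\rm diag}\Big(\frac s{s+10^{-4}},\frac s{s+16}\Big).$$

At $s_0=10^{-4}$, this gives

$$\Big\|G(s_0)-\frac19\begin{bmatrix}1&1\\1&10\end{bmatrix}\Big\|\le3\times10^{-4},\qquad\|E(s_0)\|\le10^{-4}.$$

Since $\|M\|<3$ and $\|R\|=10$, each entry of $\Phi(s_0)$ is within $2\times10^{-3}$ of the corresponding entry of

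$$\frac19\begin{bmatrix}11&38\\30&102\end{bmatrix}.$$

This matrix has determinant $-2/9$, so $\det\Phi(s_0)<-0.18$. By Lemma 5 the closed loop diverges, and Theorem 1 of [1] is false as stated.

The gap lies in Appendix II of [1]. There, solvability of a Riccati inequality with a positive quadratic term is inferred from stabilizability and detectability alone.

For this building, $\mu^*=1/8$ and $k^*=24/5$. A Schur complement shows that $\omega_A>5\times10^{-6}$. For small or zero $\kappa$, Theorem 1 offers two repairs. One is to keep the feedback gains and set $\rho=1/8$, $\omega=5\times10^{-6}$. The other is to keep $\rho=0$ and lower $k_{\rm I}$ to $5\times10^{-6}$.

## VII. Conclusion

We computed the worst-case shortage of passivity that a linear symmetric thermal model presents to gradient-based optimization dynamics. A sufficiently slow washout term of that weight gives convergence for all feedback gains without the structural assumption of [1], under constant disturbances and a small feedforward gain. The same number decides when the static gain alone suffices for linear time-invariant design. The bilinear thermal model and constraint satisfaction during transients are not treated here.

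## Appendix I. Proof of Lemma 1

The projection in (5) acts only on entries with $\lambda_l=0$ and $g_l(z)<0$. For these entries, $\tilde\lambda_lg_l(z)\ge0$. Hence $\tilde\lambda^\top\dot\lambda\le\tilde\lambda^\top g(z)$. By convexity, $\lambda\ge0$ and (4),

$$\lambda^\top g(z)\le\lambda^\top\{g(z)-g(z^*)\}\le\tilde z^\top\nabla g(z)\lambda,$$

$$\lambda^{*\top}g(z)=\lambda^{*\top}\{g(z)-g(z^*)\}\ge\tilde z^\top\nabla g(z^*)\lambda^*.$$

Therefore $\tilde\lambda^\top\dot\lambda\le\tilde z^\top\{\nabla g(z)\lambda-\nabla g(z^*)\lambda^*\}$. From (4) and (5),

$$\alpha^{-1}\tilde z^\top\dot z=-\tilde z^\top y-\tilde z^\top\{\nabla f(z)-\nabla f(z^*)\}-\tilde z^\top\{\nabla g(z)\lambda-\nabla g(z^*)\lambda^*\}.$$

Add the last two relations and use $\tilde z^\top\{\nabla f(z)-\nabla f(z^*)\}\ge\mu\|\tilde z\|^2$. ∎

## Appendix II. Proof of Lemma 3

We omit tildes. The idea is to measure the state from the equilibrium belonging to the filtered input. Let

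$$\psi:=x-A^{-1}B\eta,\qquad\psi_1:=B^\top\psi=x_1-M\eta,\qquad H:=(I-\omega A^{-1})^{-1}.$$

Since $0<\omega<\omega_A$, we have $H\succ I$ and $HA=A+\omega H$. By (9),

$$\dot\psi=-A\psi+H^{-1}Bv+B\delta.$$

Thus $V:=\frac12\psi^\top H\psi$ satisfies

$$\dot V=\psi_1^\top v-\psi^\top A\psi-\omega\psi^\top H\psi+\psi^\top HB\delta.$$

Expanding $\|A^{1/2}(\psi-A^{-1}BM^{-1}\psi_1)\|^2\ge0$ gives $\psi^\top A\psi\ge\psi_1^\top M^{-1}\psi_1$. With Young's inequality for the last term of $\dot V$, we get

$$\dot V\le\psi_1^\top v-\psi_1^\top M^{-1}\psi_1-\frac\omega2\|\psi\|^2+\frac{\|H\|}{2\omega}\|\delta\|^2. \tag{19}$$

Next define

$$N:=2\mu I+W+\frac{M^2(3\theta I-M)}{2\theta},\qquad \chi:=\psi_1+\frac{M\{M\eta+(M-\theta I)v\}}{2\theta}.$$

Substitute $z=\eta+v$ and $x_1=M\eta+\psi_1$, and complete the square in $\psi_1$. The result is the identity

$$
\begin{aligned}
&z^\top(Mx_1+\mu z+Wv)-\theta(\psi_1^\top v-\psi_1^\top M^{-1}\psi_1)\\
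&\qquad=\theta\chi^\top M^{-1}\chi+\eta^\top Nv+v^\top\Delta v+\eta^\top\Big(\mu I+M^2-\frac{M^3}{4\theta}\Big)\eta .
\end{aligned}\tag{20}
$$

Because $\theta\ge b/2$, both $N$ and the matrix in the last term are $\succeq M^2/2$. Hence

$$S_{\rm b}:=\theta V+\frac1{2\omega}\eta^\top N\eta$$

is positive definite in $(x,\eta)$, and $\dot S_{\rm b}=\theta\dot V+\eta^\top Nv$. By (19), (20) and $b/2\le\theta\le b$,

$$\dot S_{\rm b}\le z^\top(Mx_1+\mu z+Wv)-v^\top\Delta v-\Big(\frac12\|M\eta\|^2+\frac{b\omega}4\|\psi\|^2\Big)+\frac{b\|H\|}{2\omega}\|\delta\|^2 .$$

The term in large parentheses is a positive definite form in $(x,\eta)$ determined by $A$ and $\omega$. Take $c_1$ to be its smallest eigenvalue, and $c_2:=b\|H\|/(2\omega)$. ∎

## Appendix III. Proof of Lemma 6

(i) Let $m<b$ be an eigenvalue of $M$, and let $\theta\in(m,b)$. Let $\mathcal P$ be a plane spanned by eigenvectors for $m$ and $b$. By continuity, some unit vector $p\in\mathcal P$ satisfies $p^\top M^3p=\theta^2p^\top Mp$. Then

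$$\sigma:=p^\top\Sigma_\theta p=\tfrac12(\theta p^\top Mp-p^\top M^2p)>0.$$

For $q:=M(M-\theta I)p$, we have

$$q^\top p=-2\sigma,\qquad q^\top Mp=2\theta\sigma,\qquad q^\top M^{-1}q=4\theta\sigma.$$

The matrix $Y_0:=qq^\top/(q^\top M^{-1}q)$ therefore satisfies $p^\top MY_0p=-\sigma$. By the Cauchy–Schwarz inequality, $0\preceq Y_0\preceq M$. So $Y_0$ is the limit, as $\tau\downarrow0$, of

$$Y=(1-2\tau)Y_0+\tau M\in\mathcal Y. \tag{21}$$

For $p_1$, take $m$ to be a maximizer in (11) and $\theta=\theta_m$. By the proof of Lemma 2, $\Sigma_\theta=\mu^*I$ on $\mathcal P$. For $p_2$, take $m=a$ and $\theta=(a+b)/2$. Then $\Sigma_\theta=M/k^*$ on $\mathcal P$.

(ii) Put $K:=2(Y^{-1}-M^{-1})\succ0$ and $c_0:=1+\|K\|$, and define

$$A_\varepsilon:=\begin{bmatrix}M^{-1}+c_0I&-(\varepsilon K)^{1/2}&-(c_0I-K)^{1/2}\\-(\varepsilon K)^{1/2}&\varepsilon I&0\\-(c_0I-K)^{1/2}&0&I\end{bmatrix}.$$

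The Schur complement of the unmeasured block is $M^{-1}$. Hence $A_\varepsilon\succ0$, and its static gain is $M$. The matrix in (2) equals $2I+2(c_0-\kappa)M$, which is positive definite for $\kappa\le1$. Moreover,

$$G_\varepsilon(s)^{-1}=sI+M^{-1}+\frac s{s+\varepsilon}K+\frac s{s+1}(c_0I-K).$$

For ${\rm Re}\,s\ge0$, the Hermitian part of this matrix is $\succeq M^{-1}$, so $\|G_\varepsilon(s)\|\le b$. It follows that

$$G_\varepsilon(\varepsilon s)\to G_0(s):=\Big(M^{-1}+\frac s{s+1}K\Big)^{-1}$$

locally uniformly. Clearly $G_0(0)=M$ and $G_0(1)=Y$. ∎

We finally justify the remark on RC networks. For $Y$ as in (21), the matrix $K$ leaves $\mathcal P$ invariant and is a multiple of $M^{-1}$ on $\mathcal P^\perp$. Choose an orthonormal basis that diagonalizes $K$ on $\mathcal P$ and $M$ on $\mathcal P^\perp$. In this basis, $K$ is diagonal and $M^{-1}$ has at most one pair of nonzero off-diagonal entries. Reversing one basis vector if needed makes that pair nonpositive. All off-diagonal entries of $A_\varepsilon$ are then nonpositive.

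## Appendix IV. Proof of Theorem 4

Let $l>0$ be a strong convexity modulus of $\ell$, and define

$$D(q):=\ell(x_1^*+q)-\ell(x_1^*)-\nabla\ell(x_1^*)^\top q\ge0 .$$

We again omit tildes and use $\psi$ and $V$ from Appendix II. Put

$$\phi_1:=\nabla D(x_1),\qquad\phi_0:=\nabla D(M\eta),\qquad\zeta:=Mv-2\psi_1,$$

$$S_{\rm b}:=\frac{Lb}2V+\frac1{2\omega}\{D(M\eta)+(2\mu+\rho)\|\eta\|^2\}.$$

Evaluating the potential at a filtered signal follows the idea behind Zames–Falb multipliers [13]. We have

$$\dot S_{\rm b}=\frac{Lb}2\dot V+\frac12\phi_0^\top Mv+(2\mu+\rho)\eta^\top v,$$

and we bound the three terms in turn.

First, the leading terms of (19) satisfy

$$\frac{Lb}2(\psi_1^\top v-\psi_1^\top M^{-1}\psi_1)=\frac{Lb}8(v^\top Mv-\zeta^\top M^{-1}\zeta)\le\frac{Lb^2}8\|v\|^2-\frac L8\|\zeta\|^2.$$

Second, a convex function with $L$-Lipschitz gradient satisfies [14, Thm. 2.1.5]

$$(\nabla D(q)-\nabla D(q'))^\top(q-q')\ge\frac1L\|\nabla D(q)-\nabla D(q')\|^2 .$$

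Apply this to the pairs $(x_1,0)$ and $(x_1,M\eta)$. Since $Mv=2\psi_1+\zeta$ and $Mz=x_1+\psi_1+\zeta$,

$$
\begin{aligned}
\phi_1^\top Mz-\tfrac12\phi_0^\top Mv+\tfrac L8\|\zeta\|^2
&=\phi_1^\top x_1+(\phi_1-\phi_0)^\top\psi_1+(\phi_1-\tfrac12\phi_0)^\top\zeta+\tfrac L8\|\zeta\|^2\\
&\ge\tfrac1L\|\phi_1+\tfrac L4\zeta\|^2+\tfrac1L\|\phi_1-\phi_0+\tfrac L4\zeta\|^2\\
&\ge\tfrac1{2L}\|\phi_0\|^2\ \ge\ \tfrac{l^2}{2L}\|M\eta\|^2 .
\end{aligned}
$$

Third, $\mu+\rho\ge Lb^2/8$ gives

$$(2\mu+\rho)\eta^\top v+\frac{Lb^2}8\|v\|^2\le z^\top(\mu z+\rho v).$$

Combining these estimates with (19) yields

$$\dot S_{\rm b}\le z^\top(M\phi_1+\mu z+\rho v)-\frac{l^2}{2L}\|M\eta\|^2-\frac{Lb\omega}4\|\psi\|^2+\frac{Lb\|H\|}{4\omega}\|\delta\|^2 .$$

This is (12) with $\phi_1$ in place of $x_1$, $W=\rho I$, $\Delta=0$ and new constants $c_1,c_2$. The function $S_{\rm b}$ lies between two positive definite quadratic forms. The proofs of Lemma 1, Lemma 4 and Theorem 1(i) therefore apply with $y=M(\phi_1+e)+\rho v$.

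For sharpness, let $M=bI_2$ and $\mu+\rho<Lb^2/8$. We use the classical extremal configuration for a product of two positive semidefinite matrices; compare [15]. Take unit vectors $p,q_1,q_2$ at mutual angles of $120^\circ$, and put $Q:=Lq_1q_1^\top$ and $Y:=bq_2q_2^\top$. Then $p^\top MQYp=-Lb^2/8$.

After a small perturbation, we have $0\prec Q\preceq LI$, $Y\in\mathcal Y$ and $\mu+\rho+p^\top MQYp<0$. Let $\ell$ be quadratic with Hessian $Q$. In (16), the term $MG$ becomes $MQG$, and $\Phi(0)=R+MQM\succ0$. Lemma 5 and the proof of Theorem 2(i) then give a divergent closed loop. ∎

## References

[1] T. Hatanaka, X. Zhang, W. Shi, M. Zhu and N. Li, "An integrated design of optimization and physical dynamics for energy efficient buildings: A passivity approach," arXiv:1701.05577, 2017.

[2] T. Hatanaka, X. Zhang, W. Shi, M. Zhu and N. Li, "Physics-integrated hierarchical/distributed HVAC optimization for multiple buildings with robustness against time delays," *Proc. IEEE Conf. Decision and Control*, 2017.

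[3] M. Colombino, E. Dall'Anese and A. Bernstein, "Online optimization as a feedback controller: Stability and tracking," *IEEE Trans. Control of Network Systems*, vol. 7, no. 1, pp. 422–432, 2020.

[4] A. Hauswirth, S. Bolognani, G. Hug and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Automatic Control*, vol. 66, no. 2, pp. 611–624, 2021.

[5] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," *European Journal of Control*, 101308, 2025; arXiv:2412.10964.

[6] M. Bianchi and F. Dörfler, "Online feedback optimization for monotone systems without timescale separation," arXiv:2506.16564, 2025.

[7] N. Yousefi and J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903, 2025.

[8] X. Zhang et al., "Distributed temperature control via geothermal heat pump systems in energy efficient buildings," arXiv:1702.08819, 2017.

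[9] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714, 2020.

[10] S. Yamashita, T. Hatanaka, J. Yamauchi and M. Fujita, "Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions," *Automatica*, vol. 112, 108712, 2020.

[11] A. Cherukuri, E. Mallada and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems & Control Letters*, vol. 87, pp. 10–15, 2016.

[12] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Rational Mech. Anal.*, vol. 45, pp. 352–393, 1972.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

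[15] W. G. Strang, "Eigenvalues of Jordan products," *Amer. Math. Monthly*, vol. 69, pp. 37–40, 1962.
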